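# Sharp Stabilization Thresholds for Single- and Multi-step Models of Lightly Damped, Weakly Actuated Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive control with a learned Markov model can destabilize a partially observed system. Somalwar, Lee, Pappas and Matni observed numerically that a direct multi-step predictor can avoid this when single-step models cannot, and left open when this happens. We answer the question for a random ensemble of linear systems with $n$ states, $m$ inputs and $d$ outputs. We assume that $m$ and $d$ grow like fractional powers of $n$, that the horizon $H$ is at most such a power, and that damping and actuator gain are polynomially small. For uniformly distributed natural frequencies, the direct predictor adds damping to every mode above the sharp threshold
$$\frac{mH(d/n)^2}{1+N_0/N+Hd/n}=\log n,$$
where $N$ is the sample size and $N_0$ is explicit. Below the threshold it destabilizes the system if the natural damping is small enough. A single-step model obeys the same law with $H$ replaced by $1$, even when it globally minimizes the $H$-step loss. With enough data and horizon, direct prediction therefore handles $md/\log n$ states, against $d\sqrt{m/\log n}$ for these single-step models. Well inside the region where both succeed, it needs $H$ times fewer samples. For nonuniform frequencies we identify a critical horizon, below which the ordering can reverse.

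## Introduction

A predictive controller needs forecasts several steps ahead. They can be obtained by iterating a one-step model, by iterating a one-step model trained on a multi-step loss, or by fitting each step directly. Somalwar, Lee, Pappas and Matni [1], extending [2], compare these three choices for linear systems. When the state is observed, the one-step fit is the most statistically efficient. When it is not, the direct fit has the smallest bias.

For control, the first question is whether the closed loop is stable. The experiments of [1] include a partially observed system that only the direct predictor stabilizes, and a theory of such regimes is posed there as an open problem. We give one for a high-dimensional family of vibrating systems. In this family we determine how stability depends on the number of hidden states, the horizon and the amount of data.

### A. Related Work

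*a) Multi-step predictors in control.* The robustness of multi-step predictors to unmodeled dynamics goes back at least to the MUSMAR adaptive regulator [3], which refits its predictors in closed loop. Recent work gives robust predictive controllers with stability guarantees [4] and multi-step Koopman models [5]. Limits of data-driven predictive control are studied in [6], and the experiments of [7] favor more structured predictors when data are scarce. We keep the predictors, data and controller of [1] unchanged. We know of no earlier sharp stability threshold for them.

*b) Low-authority control and associative memory.* Destabilization of unmodeled vibration modes is known as spillover [8]. Aubrun [9] analyzed weak feedback on lightly damped structures through first-order pole shifts, and [10] uses these shifts for design with a known plant. We use the same perturbation formula for learned gains. With a known plant and unrestricted gain, $md>n$ suffices for generic pole placement by static output feedback [11].

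At long horizons the learned gain turns out to be close to a correlation matrix memory [12]. The balance of signal and crosstalk that produces logarithmic capacity thresholds is familiar for associative memories [13], [14]. Our limit on all static gains uses Cover's counting argument [15].

### B. Contributions

All results concern the random, lightly damped, weakly actuated systems of Assumption 1.

- For uniform frequencies, we find the stability margin and the exact threshold of all three predictors at finite sample size (Theorem II.1).
- We deduce that the direct predictor can handle polynomially more hidden states and can need $H$ times less data. At long horizons it is within a factor $O(\log n)$ of the first-order limit for any static gain (Section II-A).
- We show that, for uniform frequencies, a multi-step loss leaves the single-step threshold unchanged. The proof identifies the global minimizer of this nonconvex loss.
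- For other smooth frequency distributions, with enough inputs and data, we find a critical horizon of at most $n/(2d)$. We also exhibit systems for which the single-step model stabilizes and the direct predictor does not (Theorem III.1).

**Notation:** $\rho(\cdot)$ is the spectral radius, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_F,\|\cdot\|_\star$ the Frobenius and nuclear norms. $P_V$ is the orthogonal projection onto $V$. Limits are taken as $n\to\infty$, and w.h.p. means with probability tending to one. We write $X\prec Y$ or $X=O_\prec(Y)$ if $\mathbb P(\|X\|>n^\delta Y)\le n^{-D}$ for all fixed $\delta,D>0$ and large $n$. Such bounds hold simultaneously over polynomially many indices.

## I. Problem Formulation

Consider the system
$$x_{t+1}=\sqrt{1-\eta}\;U(x_t+\varepsilon Bu_t)+w_t,\qquad y_t=Cx_t+v_t,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^d$, $x_0=0$, and independent standard normal noises. Here $n$ is even, $\eta$ is the natural damping and $\varepsilon$ is the actuator gain. The matrices $U,B,C$ are independent:

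- $U$ is block diagonal, with planar rotations by i.i.d. angles $\theta_1,\dots,\theta_{n/2}$. Their density on the circle is $f/2\pi$, where $f(\theta)=1+2\sum_{h\ge1}f_h\cos h\theta$ is fixed and twice continuously differentiable.
- $B$ has i.i.d. standard normal entries.
- $C$ is uniformly distributed among matrices with orthonormal rows.

This is an open-loop stable instance of the partially observed model of [1]. Mode $j$ has eigenvalue $\lambda_j=e^{i\theta_j}$ and eigenvector $\phi_j=(\mathbf e_{2j-1}-i\mathbf e_{2j})/\sqrt2$ under $U$. Let $P_j$ project onto its coordinate plane, and put $\Pi=C^\top C$.

### A. Predictors

The data are one trajectory $\{(y_t,u_t)\}_{t=1}^N$ with i.i.d. standard normal inputs. A predictor has the form
$$\hat y_{t+1:t+H}=\mathcal G y_t+\mathcal T u_{t:t+H-1},$$
with blocks $\mathcal G_h$ and $\mathcal T_{hk}$ for $1\le h\le H$, $0\le k<H$. Rolling out a single-step model $(G_y,G_u)$ gives
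$$\mathcal G_h=G_y^h,\qquad \mathcal T_{hk}=\mathbf 1_{k<h}\,G_y^{h-1-k}G_u .\tag{2}$$

The *single-step* predictor (SS) is (2) with $(G_y,G_u)$ fitted by one-step least squares. The *direct multi-step* predictor (MS) minimizes $\sum_t\|y_{t+1:t+H}-\hat y_{t+1:t+H}\|^2$ over all $(\mathcal G,\mathcal T)$. The *intermediate* predictor (I) is any global minimizer of that loss subject to (2).

### B. Controller

As in [1], the controller minimizes $\|\hat y_{t+1:t+H}\|^2+\|u_{t:t+H-1}\|^2$ and applies the first input. Thus $u_t=Ky_t$, where $K$ is the first block row of $-(I+\mathcal T^\top\mathcal T)^{-1}\mathcal T^\top\mathcal G$. Define the *added damping*
$$\Delta=\varepsilon^{-2}\big(1-\rho(U(I+\varepsilon BKC))\big).$$
The closed-loop spectral radius is $\sqrt{1-\eta}\,(1-\varepsilon^2\Delta)$. If $\Delta>0$, every mode decays faster than in open loop. If $\Delta\le-1/n$ and $\eta\le\varepsilon^2/n\le 1/2$, the closed loop is unstable.

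### C. Scaling

Put
$$p=d/n,\qquad N_0=(\varepsilon^2\eta)^{-1},\qquad \nu^2=N_0/N .$$

**Assumption 1.** For a fixed $a\in(0,1/2)$,
$$n^a\le m,d\le n^{1-a},\qquad 1\le H\le n^{1-a},\qquad 0<\varepsilon,\eta\le n^{-c_0},\qquad \nu\le n,$$
where $c_0$ is a sufficiently large absolute constant.

We do not compute $c_0$. The sample size may be polynomial in $n$ or arbitrarily larger.

## II. Uniform Frequency Setting

In this section $f\equiv1$. The three predictors then obey one law and differ only in an effective horizon $\ell$.

**Theorem II.1.** *Let Assumption 1 hold and $f\equiv1$. Set $\ell=H$ for the direct predictor, and $\ell=1$ for the single-step and intermediate predictors. Then*
$$\Delta=(1+o_p(1))\,m\ell p^2-(1+o_p(1))\,p\sqrt{m\ell(1+\nu^2+\ell p)\log n}.\tag{3}$$
*Define*
$$\Lambda_\ell=\frac{m\ell p^2}{(1+\nu^2+\ell p)\log n}.$$
*If $\liminf\Lambda_\ell>1$, then w.h.p. $\Delta>0$ and the closed loop is stable. If $\limsup\Lambda_\ell<1$, then w.h.p. $\Delta\le-1/n$, so the closed loop is unstable whenever $\eta\le\varepsilon^2/n$.*

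*Proof.* Lemma A.2 and (9) give real matrices $Z,Z'$, depending only on $(U,C)$, such that w.h.p.
$$\Delta=\min_j s_j+O(n^{-2}),\qquad s_j=\operatorname{Re}\,\phi_j^*B\,(B^\top Z+\nu\,\Xi^\top Z')\,\phi_j .\tag{4}$$
Here $\Xi$ is a standard Gaussian $n\times m$ matrix independent of $(U,B,C)$, which carries the estimation error. Define
$$\alpha_j=\phi_j^*Z\phi_j,\qquad \sigma_j^2=\|Z\phi_j\|^2+\nu^2\|Z'\phi_j\|^2 .$$
By Lemmas C.1 and C.2, w.h.p. and uniformly in $j$,
$$\begin{aligned}\alpha_j&=(1+o(1))\,\ell p^2+O_\prec\big(p\sqrt{\ell/n}\big),\\ \sigma_j^2&=(1+o(1))\,\ell p^2(1+\nu^2+\ell p),\qquad \|P_jZ\phi_j\|=o(\sigma_j).\end{aligned}\tag{5}$$
Conditioning on $(U,C)$ and applying Lemma B.1 yields
$$\min_j\frac{s_j-m\operatorname{Re}\alpha_j}{\sigma_j\sqrt{m\log n}}\to-1\quad\text{in probability.}\tag{6}$$
Since $m\le n^{1-a}$, the term $m\,O_\prec(p\sqrt{\ell/n})$ is $o(\sigma_j\sqrt m)$. This proves (3). The ratio of the two leading terms in (3) is $\sqrt{\Lambda_\ell}$, and the second is much larger than $1/n$. The remaining claims follow. ∎

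Each prediction step contributes the same damping $mp^2$ to a mode, together with crosstalk from the other modes and from estimation error. Successive steps reveal nearly orthogonal parts of the hidden state. The damping therefore grows like $H$ and the crosstalk like $\sqrt H$, until the term $Hp$ takes over. The fitted single-step models have transition matrices of norm about $\sqrt p$, so their rollouts gain nothing from the later steps.

### A. Comparison

Solving $\Lambda_\ell=1$ locates the transitions.

**Corollary II.2.** *In the setting of Theorem II.1 with $\eta\le\varepsilon^2/n$, the transition between stability and instability occurs at the following values, up to a factor $1+o(1)$.*

| Regime | Single-step and intermediate | Direct |
|---|---|---|
| $N/N_0\to\infty$, $Hp\to0$ | $n=d\sqrt{m/\log n}$ | $n=d\sqrt{mH/\log n}$ |
| $N/N_0\to\infty$, $Hp\to\infty$ | $n=d\sqrt{m/\log n}$ | $n=md/\log n$ |
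| $mp^2/\log n\to\infty$ | $N=N_0\log n/(mp^2)$ | $N=N_0\log n/(Hmp^2)$ |

With $m=d$ and ample data, the single-step models need about $n^{2/3}$ sensors and actuators, while a long direct predictor needs about $n^{1/2}$. The last row contrasts with the fully observed analysis of [1]. The direct predictor has the most parameters, yet it stabilizes with $H$ times fewer samples.

This gap is invisible in the leading-order prediction error. By (9) and the proof of Lemma A.2, all three fitted predictors have $\mathcal G_h\prec\sqrt p$. Their stationary prediction loss, multiplied by $\eta$, is therefore
$$\sum_{h=1}^H\|CU^h-\mathcal G_hC\|_F^2+o_p(1)=(1+o_p(1))Hd,$$
as it is for the zero predictor.

When $Hp\to\infty$ and $\nu$ is bounded, the proof of Lemma C.1 shows that the direct gain has leading term $-\varepsilon Hp\,B^\top C^\top$. The matrix $B^\top C^\top$ is the sum of $(B^\top\phi)(C\phi)^*$ over the eigenvectors $\phi$ of $U$. It associates the sensor pattern of each mode with its actuator pattern. No weak static feedback can handle many more modes, even if the system is known.

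**Proposition II.3.** *Suppose $n\ge(4+\delta)md$ for a fixed $\delta>0$. Then w.h.p. no $K\in\mathbb R^{m\times d}$ moves every pole inward to first order, that is, satisfies $\operatorname{Re}\phi_j^*BKC\phi_j<0$ for all $j$.*

*Proof.* Given $C$, these $n/2$ linear functionals of $K$ are independent and symmetric in sign. Condition on them up to sign. Their kernels cut $\mathbb R^{md}$ into at most $2\sum_{k<md}\binom{n/2-1}{k}$ open cells [15]. The all-negative sign pattern thus occurs with probability at most $\mathbb P(\mathrm{Bin}(n/2-1,\tfrac12)<md)\to0$. ∎

## III. General Frequency Setting

A nonuniform density adds a systematic, frequency-dependent term to the damping. A long direct predictor overcomes it.

**Theorem III.1.** *Let Assumption 1 hold and let $\nu$ be bounded.*

*(a) If $Hp\ge n^a$, then the direct predictor satisfies (3) with $\ell=H$, for every admissible $f$.*

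*In (b)–(d), assume also that $mp\ge n^a$.*

*(b) If $H\to\infty$, then*
$$\Delta^{MS}=mp\Big[Hp-\frac{1-\min f}{2}+o_p(1+Hp)\Big].$$

*(c) With $c_H=\sum_{k=0}^{H-1}f_1^{2k}$,*
$$\Delta^{SS}=mp\Big[c_H\min_{\theta\in\operatorname{supp}f}f_1\cos\theta+o_p(1)\Big].$$

*(d) If $f>0$, $f_1\ne0$ and $\sup_{h\ge1}|f_h|\le1/40$, then w.h.p. $\Delta^{I}\le-c\,mp$ for some $c=c(f)>0$.*

*Proof.* For (a), Lemma C.1 gives $\alpha_j=(1+o(1))Hp^2$ and $Z\phi_j=Hp\,\Pi\phi_j+o(Hp^{3/2})$. By (11) and $Z'=(I-\Pi)Z$, the estimates (5) hold. The proof of Theorem II.1 then applies.

For the other parts we use $s_j=m\operatorname{Re}\alpha_j+O_\prec(\sigma_j\sqrt m)$ from Lemma B.1, and the fact that the $\theta_j$ become dense in $\operatorname{supp}f$.

For (b), Lemma C.1 gives $\sigma_j\prec\sqrt p\,(1+Hp)$, and hence
$$s_j=mp\Big[Hp+\sum_{h=1}^Hf_h\cos h\theta_j+o(1+Hp)\Big].$$
The sum converges uniformly to $(f(\theta_j)-1)/2$. By continuity, the minimum of $f$ over its support is $\min f$.

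For (c), we have $|f_1|<1$, so (9) gives $Q(G_1)G_1=c_Hf_1I+O_\prec(\sqrt p)$ in the notation of Appendix A. Thus $\alpha_j=c_Hf_1p\bar\lambda_j+o(p)$ and $\sigma_j=O(\sqrt p)$.

For (d), apply Lemma A.1 with $\delta=1/20$ to the scalar data $f_hI$. The minimizer is $\gamma I$, with $|\gamma|\le1/10$ and $|\gamma-f_1|\le|\gamma|/4$ by the contraction bound. Lipschitz dependence on the data and (9) give $G_\circ=\gamma I+O_\prec(\sqrt p)$. Then (7) gives $\sigma_j=O(\sqrt p)$ and
$$\alpha_j=c'p\sum_{k=0}^{H-1}\omega_k(\gamma\bar\lambda_j)^{k+1}+o(p),\qquad 1\le c'\le2 .$$
Since $f>0$, some mode has $\gamma\bar\lambda_j=-|\gamma|+o(1)$. For that mode the real part of the sum is at most $-0.8|\gamma|\le-0.6|f_1|$. ∎

### A. Comparison

Suppose $mp\ge n^a$, $\nu$ is bounded and $\eta\le\varepsilon^2/n$. For nonuniform $f$ and $H\to\infty$, the direct controller changes from unstable to stable at the horizon
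$$H^\star=(1-\min f)\,\frac{n}{2d}.$$
If $f>0$ and $f_1\neq0$, the single-step controller is unstable at every horizon allowed by Assumption 1.

If instead $f$ is supported inside $(-\pi/2,\pi/2)$, as under fast sampling, the single-step controller is stable. A direct predictor with $H\to\infty$ and $\limsup Hp<1/2$ then destabilizes the same system, however large $N$ is. Smaller asymptotic prediction error therefore does not imply better stability.

## IV. Conclusion

For lightly damped, weakly actuated random systems with uniform frequencies, we determined when each of the three predictors of [1] yields a stabilizing controller. Direct prediction can handle polynomially more hidden states and can need far less data, and a multi-step loss does not give a single-step model these benefits. For other frequency distributions, the benefit can require a horizon of order $n/d$.

The analysis does not cover strong actuation, open-loop unstable plants or predictors with memory. The intermediate predictor was treated only for uniform and nearly uniform frequencies.

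## Appendix A. From Data to Closed-Loop Poles

We first solve the nonconvex problem behind the intermediate predictor.

**Lemma A.1.** *Let $G_1,\dots,G_H$ be real square matrices of norm at most $\delta\le1/20$, and let $F(G)=\sum_h\|G^h-G_h\|_F^2$. There is a matrix $G_\circ$ with $\|G_\circ\|\le2\delta$ such that, for every $G$,*
$$F(G)-F(G_\circ)\ge\tfrac13\sum_h\|G^h-G_\circ^h\|_F^2 .$$
*It is $2$-Lipschitz in the data for the norm $\max_h\|G_h\|$. For $H\ge2$,*
$$G_\circ=G_1+G_1^\top G_2+G_2G_1^\top+O(\delta^3),$$
*with an absolute implied constant.*

*Proof.* The stationary points of $F$ are the fixed points of
$$\Psi(G)=G_1+\sum_{h=2}^H\ \sum_{k+l=h-1}(G^k)^\top(G_h-G^h)(G^l)^\top .$$
On the ball $\|G\|\le2\delta$ we have $\|\Psi(G)-G_1\|\le2\delta\sum_{h\ge2}h(2\delta)^{h-1}\le\delta$. The Lipschitz constant of $\Psi$ there is at most
$$\sum_{h\ge2}\big[\delta h(h-1)(2\delta)^{h-2}+h(2h-1)(2\delta)^{2h-2}\big]\le\tfrac14,$$
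and its Lipschitz constant in the data is at most $5/4$. Banach's theorem gives $G_\circ$ and its Lipschitz dependence. The term $h=2$ gives the expansion.

Now let $G$ be arbitrary and $D_h=G^h-G_\circ^h$. Let $M_h$ be $D_h$ minus its part linear in $G-G_\circ$. Then $M_1=0$. For $h\ge2$, with $k=\lfloor h/2\rfloor$ and $l=\lceil h/2\rceil$,
$$M_h=D_kD_l+G_\circ^kM_l+M_kG_\circ^l .$$
Each index occurs at most four times as a $k$ or an $l$. Using $\|D_kD_l\|_\star\le\frac12(\|D_k\|_F^2+\|D_l\|_F^2)$, we obtain
$$\sum_h\|M_h\|_\star\le2\sum_h\|D_h\|_F^2+8\delta\sum_h\|M_h\|_\star .$$
Stationarity and $\|G_h-G_\circ^h\|\le2\delta$ now give
$$F(G)-F(G_\circ)=\sum_h\|D_h\|_F^2-2\sum_h\langle G_h-G_\circ^h,M_h\rangle\ge\Big(1-\frac{8\delta}{1-8\delta}\Big)\sum_h\|D_h\|_F^2 .$$
The last factor is at least $1/3$. ∎

From now on $G_h=CU^hC^\top$ and $Q(G)=\sum_{k=0}^{H-1}(G^k)^\top G^k$. Define
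$$Z^{MS}=\sum_{h=1}^HU^{-h}\Pi U^h\Pi,\qquad Z^{SS}=U^{-1}C^\top Q(G_1)G_1C,$$
with $Z'=(I-\Pi)Z$ in both cases. For the intermediate predictor put $\omega_k=1-k/H$ and $\Gamma=\big(\sum_{k<H}\omega_k(G_\circ^k)^\top G_\circ^k\big)^{-1}Q(G_\circ)G_\circ$, and define
$$Z^I=\sum_{k=0}^{H-1}\omega_kU^{-k-1}C^\top G_\circ^k\Gamma C,\qquad Z'=Z^I-\frac1H\sum_{0\le k<h\le H}U^kC^\top(G_\circ^h)^\top G_\circ^{h-1-k}\Gamma C.\tag{7}$$

**Lemma A.2.** *Under Assumption 1, (4) holds for the single-step and direct predictors. It holds for the intermediate predictor if $\max_{1\le h\le H}\|G_h\|\le1/20$ w.h.p.*

*Proof.* Write $O_*(x)$ for a quantity whose norm is w.h.p. at most $n^cx$, with $c$ absolute. Let $\tau=\varepsilon+\sqrt\eta$ and $\tilde y_t=\sqrt\eta\,y_t$, and let $\langle\cdot\rangle=N^{-1}\sum_t$. Note that $N^{-1/2}=\nu\varepsilon\sqrt\eta$. Changing at most $2H$ end terms of a sum below costs $O_*(1/N)$, which the stated errors absorb.

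*Moments.* Split $\sqrt\eta\,x_t$ into the part $\bar x_t$ driven by $w$ and the part driven by $u$. The second part has covariance at most $\varepsilon^2\|B\|^2I$. The first is Gaussian with covariance $(1-(1-\eta)^t)I$, and its lag-$k$ covariance has norm at most $(1-\eta)^{k/2}$. Chebyshev's inequality gives
$$S:=\langle\bar x_t\bar x_t^\top\rangle=I+O_*((N\eta)^{-1/2})=I+O_*(\tau).$$
Given $w$ and $(U,B,C)$, the matrix $\Xi=(NS)^{-1/2}\sum_t\bar x_tu_t^\top$ is exactly standard Gaussian. It is therefore independent of $(U,B,C)$.

For $0\le h\le H$ and $0\le k,l<H$ we have
$$\begin{aligned}\langle\tilde y_{t+h}\tilde y_t^\top\rangle&=G_h+O_*(\tau),\qquad \langle u_{t+k}u_{t+l}^\top\rangle=\mathbf 1_{k=l}I+O_*(\tau),\\ \langle\tilde y_{t+h}u_{t+k}^\top\rangle&=\varepsilon\sqrt\eta\,\big[CU^{h-k}(\mathbf 1_{k<h}B+\nu\Xi)+O_*(\tau)\big].\end{aligned}\tag{8}$$
The first estimate holds because $\tilde y_{t+h}-CU^h\bar x_t$ has root mean square $O_*(\tau)$. The second is Chebyshev's inequality.

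For the third, express $x_{t+h}$ through $x_{t+k}$ by running (1) forward or backward. The term $\bar x_{t+k}$ produces $\nu\Xi$. The input $u_{t+k}$ appears only if $k<h$, and its mean square produces $B$. Every remaining term is an average of uncorrelated centered variables with root mean square $O_*(\tau)$, so it is $O_*(\tau N^{-1/2})$.

*Fitted predictors.* Let $S_u$ be the empirical second moment of the stacked inputs. Let $S_{y|u}$ be that of $\tilde y_t$ after regression on them. Both are $I+O_*(\tau)$. Up to a constant, $\eta/N$ times the training loss equals
$$\|(\mathcal G-\hat{\mathcal G})S_{y|u}^{1/2}\|_F^2+\eta\,\|(\mathcal T-\hat{\mathcal T}(\mathcal G))S_u^{1/2}\|_F^2,$$
where $\hat{\mathcal T}(\mathcal G)$ is the best unconstrained input block for a given $\mathcal G$. By (8), $\hat{\mathcal G}_h=G_h+O_*(\tau)$. For $\mathcal G=O_*(1)$, (8) also gives
$$\hat{\mathcal T}(\mathcal G)_{hk}=\varepsilon\big[CU^{h-k}(\mathbf 1_{k<h}B+\nu\Xi)-\nu\,\mathcal G_hCU^{-k}\Xi+O_*(\tau)\big].$$
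The direct predictor is $(\hat{\mathcal G},\hat{\mathcal T}(\hat{\mathcal G}))$. The case $H=1$ gives the single-step fit.

For the intermediate predictor, compare a global minimizer $(\hat G_y,\hat G_u)$ with $(G_\circ,0)$. This gives $F(\hat G_y)\le F(G_\circ)+O_*(\tau)$, so Lemma A.1 yields $\hat G_y^h=G_\circ^h+O_*(\sqrt\tau)$ for all $h\le H$. Given $\hat G_y$, the matrix $\hat G_u$ solves a linear least-squares problem whose design has singular values between $1/2$ and $O_*(1)$. Hence
$$\hat G_u=\Big(H\sum_{k<H}\omega_k(G_\circ^k)^\top G_\circ^k\Big)^{-1}\sum_{k<h}(G_\circ^{h-1-k})^\top\,\hat{\mathcal T}\big((G_\circ^l)_{l\le H}\big)_{hk}+O_*(\varepsilon\sqrt\tau).$$

*Poles.* In all three cases $\mathcal T=O_*(\varepsilon)$, so $K=-\sum_h\mathcal T_{h0}^\top\mathcal G_h+O_*(\varepsilon^3)$. Substituting the fitted blocks gives
$$KC=-\varepsilon\big[B^\top Z+\nu\,\Xi^\top Z'+O_*(\sqrt\tau)\big].$$
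Since $f$ is bounded, w.h.p. the eigenvalues of the normal matrix $U$ are $n^{-3}$-separated. The eigenvalues of $U(I+\varepsilon BKC)$ are therefore $\lambda_j(1+\varepsilon\,\phi_j^*BKC\phi_j)+O_*(\varepsilon^4)$ and their conjugates. Taking moduli gives $\Delta=\min_js_j+O_*(\sqrt\tau)$. The error is at most $n^{-2}$ when $c_0$ is large enough. ∎

## Appendix B. The Least Damped Mode

**Lemma B.1.** *Fix $Z,Z'$ and let $m\ge n^a$. Then $s_j-m\operatorname{Re}\alpha_j\prec\sigma_j\sqrt m$. If $\max_j\|P_jZ\phi_j\|/\sigma_j\to0$, then (6) holds.*

*Proof.* The rows $b_j=\phi_j^*B$ are independent standard complex Gaussian vectors. Write $z_j=Z\phi_j$ and $P_jz_j=\alpha_j\phi_j+\alpha_j'\bar\phi_j$. Then
$$s_j=\operatorname{Re}\big[\alpha_j\|b_j\|^2+\alpha_j'b_jb_j^\top+b_jg_j\big],\qquad g_j=B^\top(I-P_j)z_j+\nu\,\Xi^\top Z'\phi_j .$$
The vector $g_j$ is independent of $b_j$ and has i.i.d. Gaussian coordinates. By Bernstein's inequality, outside an event of arbitrarily small polynomial probability, all $j$ satisfy
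$$\big|\|b_j\|^2-m\big|+|b_jb_j^\top|=O(\sqrt{m\log n}),\qquad \|g_j\|^2=(1+o(1))\,m\,(\sigma_j^2-\|P_jz_j\|^2).$$
Given $g_j$, the variable $\operatorname{Re}b_jg_j$ is $\mathcal N(0,\|g_j\|^2/2)$. This proves the first claim. Under the additional hypothesis, a union bound shows that the minimum in (6) is at least $-1-o_p(1)$.

For the reverse bound we decouple the modes. Put each index in a set $J$ independently with probability $1/\log n$. Given $j\in J$, Markov's inequality shows that, with probability at least $1/2$,
$$\sum_{k\in J\setminus\{j\}}\|P_kz_j\|^2\le2\sigma_j^2/\log n .$$
Deleting the indices that violate this bound only decreases the other sums. Hence there is a deterministic $J$ with $|J|\ge n/(4\log n)$ on which the bound always holds.

For $j\in J$, let $g_j^{\rm in}=B^\top\sum_{k\in J\setminus\{j\}}P_kz_j$ and $g_j^{\rm out}=g_j-g_j^{\rm in}$. The preceding argument gives, w.h.p. for all $j\in J$,
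$$\operatorname{Re}b_jg_j^{\rm in}=O(\sigma_j\sqrt m),\qquad \|g_j^{\rm out}\|^2=(1+o(1))m\sigma_j^2 .$$
Given $\Xi$ and $(b_k)_{k\notin J}$, the variables $\operatorname{Re}b_jg_j^{\rm out}$ for $j\in J$ are independent Gaussians. For fixed $\delta\in(0,1)$ and large $n$, each lies below $-(1-\delta)\sigma_j\sqrt{m\log n}$ with probability at least $n^{-1+\delta}$. At least one does so w.h.p. ∎

## Appendix C. Signal and Crosstalk

Throughout, $o(\cdot)$ terms are uniform over the modes on an event of probability tending to one. We use three standard facts.

- **(F1)** If $O$ is Haar distributed on $SO(k)$ and $\Phi$ is real and $L$-Lipschitz in Frobenius norm, then $\mathbb P(|\Phi(O)-\mathbb E\Phi(O)|>t)\le2e^{-(k-2)t^2/(24L^2)}$ [16, Theorem 5.17].
- **(F2)** If $V$ is a uniformly random plane in $\mathbb R^k$, with $k\ge n/2$, and $M$ is fixed, then $P_VMP_V=(\operatorname{tr}M/k)P_V+O_\prec(\|M\|_F/k)$. This follows from the Hanson–Wright inequality [17] by normalizing Gaussian vectors.
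- **(F3)** If the points $t_k$ are $\delta$-separated modulo $1$, then $\sum_k\big|\sum_{h=1}^He_h\exp(2\pi iht_k)\big|^2\le(H+\delta^{-1})\|e\|^2$ for all $e\in\mathbb C^H$ [18].

Set $f_0=1$ and $f_{-h}=f_h$. Hoeffding's inequality gives $\operatorname{tr}U^h/n=f_h+O_\prec(n^{-1/2})$. Given $U$, the form $x^\top G_hy$ has mean $x^\top y\operatorname{tr}U^h/n$. Applying (F1) on a $1/4$-net of unit vectors in $\mathbb R^d$ gives
$$G_h-f_hI\prec\sqrt p.\tag{9}$$
Every arc of length $1/n$ contains $O_\prec(1)$ eigenvalues of $U$. So (F3) gives, simultaneously for all $e\in\mathbb C^H$,
$$\Big\|\sum_{h=1}^He_hU^{\pm h}\Big\|_F^2\prec n\|e\|^2.\tag{10}$$

### A. Conditioning on One Mode

Fix a mode and drop its index. Let $E$ be its plane, and write
$$q=\Pi\phi=p_0\phi+p_1\bar\phi+r,\qquad r\perp E.$$
For a fixed real unit vector $x$, the variable $\|\Pi x\|^2$ has law $\mathrm{Beta}(d/2,(n-d)/2)$. Polarization and the identities $q^*q=p_0$, $q^\top q=p_1$ give
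$$|p_0-p|+|p_1|\prec\sqrt{p/n},\qquad\|r\|^2=(1+o(1))p,\qquad r^\top r=o(p).\tag{11}$$

The law of $r$ is invariant under rotations of $E^\perp$. Thus $V=\operatorname{span}(\operatorname{Re}r,\operatorname{Im}r)$ is a uniformly random plane in $E^\perp$, and the coordinates of $r$ in the eigenbasis of $U$ are $O_\prec(\sqrt{p/n})$. By (10),
$$\Big\|\sum_{h=1}^He_hU^{\pm h}r\Big\|^2\prec p\|e\|^2\tag{12}$$
simultaneously for all $e$, and likewise for $\bar r$.

The space $W=E\oplus V=E+\Pi E$ is invariant under $\Pi$. Given $(U,q)$, the restriction of $\Pi$ to $W^\perp$ is a uniformly random projection of rank $d-2$. With $p'=(d-2)/(n-4)$, decompose
$$\Pi=p'I+Y+X,\qquad Y=(\Pi-p'I)P_W,\qquad X=(\Pi-p'I)P_{W^\perp}.\tag{13}$$
Then $Y$ is determined by $q$, and $X$ has conditional mean zero. Directly,
$$Y\phi=(p_0-p')\phi+p_1\bar\phi+r,\qquad Yr=(1-p_0)q-p_1\bar q-p'r .$$
By (F2) and (11),
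$$P_WU^hq=p_0\lambda^h\phi+p_1\bar\lambda^h\bar\phi+\big(f_h+O_\prec(n^{-1/2})\big)r+O_\prec(n^{-1/2})\,\bar r .$$
Combining these formulas gives
$$\begin{gathered}YU^hq=e_hr+e_h'\bar r+t_h\phi+t_h'\bar\phi,\\ e_h,e_h'\prec p+n^{-1/2}+|f_h|,\qquad t_h,t_h'\prec p\,(n^{-1/2}+|f_h|).\end{gathered}\tag{14}$$

### B. The Direct Predictor

**Lemma C.1.** *Under Assumption 1, the direct predictor satisfies*
$$\alpha_j=(1+o(1))Hp^2+(1+o(1))\,p\sum_{h=1}^Hf_h\bar\lambda_j^h+O_\prec\big(p\sqrt{H/n}\big),$$
$$Z\phi_j=Hp'\,\Pi\phi_j+O_\prec\big(p\sqrt H+\sqrt p\big).$$
*If $f\equiv1$, then (5) holds with $\ell=H$.*

*Proof.* *Signal.* With $D=\sum_{h=1}^H\bar\lambda^hU^h$,
$$\alpha=q^*Dq=Hp_0^2+O(H|p_1|^2)+r^*Dr .$$
Given $\lambda$, the trace of $D$ on $E^\perp$ is a sum of $n/2-1$ i.i.d. variables. Each has mean $2\sum_hf_h\bar\lambda^h$, modulus at most $2H$, and second moment $O(H)$ by Parseval's identity. By Bernstein's inequality, the trace is within $O_\prec(\sqrt{nH})$ of its mean. Also $\|D\|_F\prec\sqrt{nH}$ by (10). Now (F2) and (11) give the formula for $\alpha$.

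*Decomposition.* Let $\mathcal L(M)=\sum_hU^{-h}MU^hr$, let $\zeta=\mathcal L(X)$, and put $\vartheta=\sum_{h\ge1}|f_h|<\infty$. By (12) and (14),
$$\sum_hU^{-h}YU^hq\prec\sqrt p\,\big(p\sqrt H+\sqrt{H/n}+\vartheta\big)+p\,\big(H/\sqrt n+\vartheta\big).$$
Each of $p$, $1/d$ and $H/n$ is at most $n^{-a}$. Thus (13) gives
$$Z\phi=Hp'q+\zeta+O_\prec\big(n^{-a/2}p\sqrt H+\vartheta\sqrt p\big).\tag{15}$$

*Size of $\zeta$.* Condition on $(U,q)$. By (12) and the Cauchy–Schwarz inequality, $\|\mathcal L(M)\|\prec\sqrt{Hp}\,\|M\|_F$ for all $M$. So (F1) gives
$$\big|\|\zeta\|-(\mathbb E\|\zeta\|^2)^{1/2}\big|+\|P_W\zeta\|\prec\sqrt{Hp/n}=p\sqrt{H/d}.\tag{16}$$
On $W^\perp$, which has dimension $k=n-4$, the matrix $X$ is symmetric and traceless, and its law is rotation invariant. Therefore, for matrices $M$ on $W^\perp$,
$$\mathbb E[XMX]=\kappa\Big(\operatorname{tr}(M)I+M^\top-\frac2kM\Big),\qquad \kappa=\frac{kp'(1-p')}{k^2+k-2}=(1+o(1))\frac pn .$$
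It follows that
$$\mathbb E\|\zeta\|^2=\kappa\sum_{h,l=1}^H\Big[\operatorname{tr}(U^{h-l})\,(U^hr)^*P_{W^\perp}U^lr+O(p)\Big].\tag{17}$$
The main sum is the trace of a product of two Gram matrices. One has trace $Hn$, and the other has norm $O_\prec(p)$ by (12). Hence $\zeta\prec p\sqrt H$, which with (15) proves the second formula.

Now let $f\equiv1$, so that $\vartheta=0$. By (F2), each diagonal term of the sum in (17) is $(1+o(1))np$. Each off-diagonal term is $O_\prec(\sqrt n\cdot p/\sqrt n)=O_\prec(p)$. Since $H\le n^{1-a}$, (16) gives
$$\|\zeta\|=(1+o(1))\,p\sqrt H .$$

*Observed part of $\zeta$.* Write $\Pi P_{W^\perp}=\sum_{i=1}^{d-2}\xi_i\xi_i^\top$ for a uniformly random orthonormal frame in $W^\perp$. For $1\le h\le H$,
$$\xi_i^\top U^hr\prec\sqrt{p/n},\qquad \xi_i^\top U^{-h}\xi_i\prec n^{-1/2}.$$
The vector $\zeta^{(i)}=\zeta-\mathcal L(\xi_i\xi_i^\top)$ thus has norm $O_\prec(p\sqrt H+H\sqrt{p/n})$. It is a function of the other frame vectors. Given these, $\xi_i$ is uniform on the unit sphere of a space of dimension at least $n/2$. Hence
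$$\xi_i^\top\zeta=\xi_i^\top\zeta^{(i)}+\sum_h(\xi_i^\top U^{-h}\xi_i)(\xi_i^\top U^hr)\prec p\sqrt{H/n}+H\sqrt p/n .$$
Summing squares and using (16), we get $\|\Pi\zeta\|^2\prec Hp^2(p+H/n+1/d)$, so $\|\Pi\zeta\|=o(p\sqrt H)$.

With (15), this yields
$$\|\Pi Z\phi\|=(1+o(1))Hp^{3/2}+o(p\sqrt H),\qquad\|(I-\Pi)Z\phi\|=(1+o(1))\,p\sqrt H,$$
and $\|P_EZ\phi\|=O(Hp^2)+o(p\sqrt H)$. Since $\sigma^2=\|\Pi Z\phi\|^2+(1+\nu^2)\|(I-\Pi)Z\phi\|^2$, we obtain (5). ∎

### C. The Single-step and Intermediate Predictors

**Lemma C.2.** *Under Assumption 1 with $f\equiv1$, the single-step and intermediate predictors satisfy (5) with $\ell=1$.*

*Proof.* The three predictors coincide for $H=1$, so let $H\ge2$. Put $z=U^{-1}C^\top G_1C\phi$. The proof of Lemma C.1 at horizon one shows that
$$\phi^*z=(1+o(1))p^2+O_\prec(p/\sqrt n),\qquad \|P_Ez\|=o(p),$$
and that $\|z\|$ and $\|(I-\Pi)z\|$ are both $(1+o(1))p$.

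By (9), $\delta=\max_{1\le h\le H}\|G_h\|\prec\sqrt p$. We have $Q(G_1)G_1=G_1+O(\delta^3)$ and $\Gamma=G_\circ+O(\delta^3)$. Lemma A.1 then gives
$$Z^I=U^{-1}C^\top\big(G_1+G_1^\top G_2+G_2G_1^\top\big)C+\omega_1U^{-2}C^\top G_1^2C+\sum_{k<H}U^{-k-1}C^\top R_kC,$$
with $\sum_k\|R_k\|=O(\delta^3)$. The same expansion without the quadratic terms holds for $Z^{SS}$. In (7), $Z'-Z^I$ is a matrix of norm $O(\delta^2)$ times $C$.

Since $\|C\phi\|^2=p_0$, both predictors have $Z\phi=z+O_\prec(p^{3/2})$. Up to the same error, $Z'\phi$ is $(I-\Pi)z$ for the single-step predictor and $z$ for the intermediate one. This proves the second line of (5).

The remainders $R_k$ contribute $O_\prec(p^{5/2})$ to $\alpha$. The quadratic terms contribute bounded multiples of $q^*U^k\Pi U^lq$, with $(k,l)\in\{(-1,2),(2,-1),(1,1)\}$. None of $k$, $l$, $k+l$ is zero. Inserting (13), and using (F2), (14) and (F1) in turn, we get
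$$\begin{aligned}p'\,q^*U^{k+l}q&\prec p\,(p^2+p/\sqrt n),\\ |q^*U^kYU^lq|\le\|P_WU^{-k}q\|\,\|YU^lq\|&\prec p^{3/2}(p+n^{-1/2}),\\ q^*U^kXU^lq&\prec p/\sqrt n .\end{aligned}$$
Hence $\alpha=\phi^*z+O_\prec(p^{5/2}+p/\sqrt n)$, which gives the first line of (5). ∎
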